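# The Price of Valid Probabilities in Equivariant Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral representation learning estimates conditional probabilities from a low-rank model of the conditional expectation operator, and symmetry priors can be imposed on this model without changing its approximation rate. The resulting estimates may, however, be negative. We ask what it costs to require a model that is both equivariant and a valid conditional distribution, and we determine the worst-case exponent. If the singular values decay as $i^{-\alpha}$, the unconstrained error at rank $r$ is of order $r^{1/2-\alpha}$. Under both requirements it is $r^{1-\alpha+o(1)}$ for $\alpha>1$, and there is no polynomial rate for $\alpha\le 1$. For each $\alpha>1$, we construct one distribution on which either requirement alone is essentially free, while the two together lose the full factor $\sqrt r$. For $\alpha<1$, validity alone rules out polynomial rates, even without symmetry. The lower bounds use a low-rank function that is negative only on a set which admissible models cannot locate.

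## 1 Introduction

Uncertainty quantification requires a model of the whole conditional law of a response $\mathbf y$ given a covariate $\mathbf x$. Neural Conditional Probability (NCP) obtains one by learning a low-rank approximation of the conditional expectation operator (Kostic et al., 2024). Every conditional probability is then a linear read-out of the same features.

Ordoñez-Apraez et al. (2025) introduced an equivariant version, eNCP, for distributions invariant under a group $G$. Their model has one block for each irreducible representation of $G$. They compute conditional distribution functions and quantiles from it, and their guarantees are governed by the decay exponent $\alpha$ of the singular values.

These models have the correct marginals by construction, but nothing makes them nonnegative. An estimated probability can fall below zero, and an estimated distribution function can decrease. Clipping the learned kernel removes the negative values, but it also destroys the low-rank form on which the linear read-out depends.

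We therefore ask: *how much accuracy is lost if an equivariant spectral model must itself be a conditional distribution?* One might expect the constraints to be compatible, since the target satisfies both and group averaging preserves nonnegativity. Averaging increases rank, however, and we show that under a rank budget the constraints conflict.

**Contributions** (1) *Sharp rate:* we determine the worst-case approximation exponent of valid equivariant models for every $\alpha>1/2$. (2) *Symmetry breaking:* we show that valid models of a symmetric distribution can need superpolynomially less rank if they are allowed to break the symmetry. (3) *A threshold at trace class:* without symmetry, the decay $i^{-\alpha}$ guarantees a polynomial rate for valid models when $\alpha>1$, and does not when $\alpha<1$. (4) *Constructions:* we give valid equivariant models that attain the rate in (1).

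**Paper Structure** Sec. 2 recalls spectral models and Sec. 3 states the problem. Sec. 4 constructs valid models, Sec. 5 gives the main theorem, and Sec. 6 works out an example. App. A discusses related work. Apps. B and C contain the proofs.

## 2 Background

**Conditional Expectation Operators** Let $\mathbf x\in\mathcal X$ and $\mathbf y\in\mathcal Y$ have marginals $P_{\mathbf x}$ and $P_{\mathbf y}$. Let $\kappa$ be the density of their joint law with respect to $P_{\mathbf x}\otimes P_{\mathbf y}$. It is the kernel of the conditional expectation operator:

$$\mathbb E[h(\mathbf y)\mid \mathbf x=x]=\int \kappa(x,y)h(y)\,P_{\mathbf y}(dy).$$

We identify kernels with their operators and write $\|\cdot\|$ for $L^2$ norms. For a kernel, this is the Hilbert–Schmidt norm. If $\|\kappa\|<\infty$, the singular value decomposition reads

$$\kappa=1+\sum_{i\ge1}\sigma_i\,u_i\otimes v_i,\qquad 1\ge\sigma_1\ge\sigma_2\ge\cdots .$$

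**Equivariant Spectral Models** A *model of rank at most $r$* is a kernel

$$q=1+\sum_{i=1}^r\phi_i\otimes\psi_i$$

with centered, square-integrable features. Equivalently, $q$ has operator rank at most $r+1$, and its rows and columns integrate to one. The unregularized contrastive loss of NCP equals $\|q-\kappa\|^2-\|\kappa\|^2$.

Suppose that a compact group $G$ acts on $\mathcal X$ and $\mathcal Y$, preserves the joint law, and acts continuously on both $L^2$ spaces. A model is *equivariant* if its kernel is invariant, that is, $q(gx,gy)=q(x,y)$. These are the eNCP models with arbitrary encoders and arbitrary multiplicities of the irreducible representations (irreps).

The singular spaces of $\kappa$ are $G$-stable. We write $d_{\rm iso}$ for the sum of the dimensions of the inequivalent real irreps that occur in singular spaces with positive singular value.

## 3 Problem Formulation

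Call a model *valid* if $q\ge0$ almost everywhere. Then $q(x,y)P_{\mathbf y}(dy)$ is a conditional distribution. The features may still take both signs.

We compare four errors, each the infimum of $\|q-\kappa\|$ over a class of models of rank at most $r$:

$$e_r\ \text{(all)},\qquad e_r^{G}\ \text{(equivariant)},\qquad e_r^{+}\ \text{(valid)},\qquad e_r^{G,+}\ \text{(valid and equivariant)}.$$

For $\alpha>1/2$, let $\mathcal K_\alpha$ consist of the invariant laws, over all spaces and compact groups, that satisfy $\sigma_i\le i^{-\alpha}$ and

$$\operatorname*{ess\,sup}_x\|\kappa(x,\cdot)\|\le B,\qquad \operatorname*{ess\,sup}_y\|\kappa(\cdot,y)\|\le B, \tag{1}$$

with $B=3$. Condition (1) bounds the $\chi^2$-divergence of each conditional law from the marginal. Larger constants in either condition would not change any exponent below.

Equivariance alone does not affect the rate. Let $\kappa_0$ retain the constant and the terms with $\sigma_i>\sigma_{r+1}$. It retains whole singular spaces, so it is an equivariant model of rank at most $r$. Hence, on $\mathcal K_\alpha$,

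$$e_r\le e_r^G\le\Big(\sum_{i\ge1}\min(\sigma_i,\sigma_{r+1})^2\Big)^{1/2}\le C_\alpha r^{1/2-\alpha}. \tag{2}$$

This order is attained on $2r+1$ equiprobable points by $\kappa=1-\lambda+\lambda(2r+1)\mathbf 1_{x=y}$ with $\lambda=(2r)^{-\alpha}$.

## 4 Constructing Valid Equivariant Models

**Majorizing the Tail** The discarded part $\kappa-\kappa_0$ is bounded pointwise by an invariant kernel of rank one, whose norm is at most

$$\tau_r:=\sum_{i\ge1}\min(\sigma_i,\sigma_{r+1}).$$

Adding this kernel to $\kappa_0$ restores nonnegativity. A rescaling and one more rank-one term then restore the marginals.

**Sketching the Tail** On finite spaces we can first replace the tail by a random sketch, and majorize only the sketching error. An equivariant sketch may mix copies of the same irrep, but not different irreps. Each sketch therefore uses up to $d_{\rm iso}$ features. For finite spaces, write $\Lambda:=\log(2|\mathcal X||\mathcal Y|)$.

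**Proposition 4.1.** *Assume (1), and let $r,m\ge1$ be integers. There is an absolute constant $C$ such that the following hold.*

*(a) On arbitrary spaces, $e^{G,+}_{r+2}\le CB^2\tau_r$.*

*(b) On finite spaces, $e^{G,+}_{r+md_{\rm iso}+2}\le CB^2\tau_r\sqrt{\Lambda/m}$. In particular, $e^+_{2r+2}\le CB^2\tau_r\sqrt{\Lambda/r}$.*

*(c) On arbitrary spaces, if $\kappa\in\mathcal K_\alpha$, $\alpha>1$ and $r\ge2$, then $e_r^+\le C_\alpha\, r^{1-\alpha-1/(4\alpha)}\sqrt{\log r}$.*

The proof is in App. B. On $\mathcal K_\alpha$ we have $\tau_r\le C_\alpha r^{1-\alpha}$ when $\alpha>1$. On finite spaces we have $\tau_r\le1+\log|\mathcal X|$ when $\alpha=1$.

Bound (a) loses a factor $\sqrt r$ against (2). Parts (b) and (c) show that this loss can always be reduced if equivariance is dropped. We next show that it cannot be reduced if equivariance is kept.

## 5 Sharp Approximation Guarantees

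| Model class | $1/2<\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| Unconstrained, or equivariant | $\alpha-1/2$ | $1/2$ | $\alpha-1/2$ |
| Valid, on finite spaces with $\Lambda\le r^{o(1)}$ | $0$ | $1/2$ | $\alpha-1/2$ |
| Valid and equivariant | $0$ | $0$ | $\alpha-1$ |

*Table 1. The exponent $\gamma$ in the worst-case error $r^{-\gamma+o(1)}$ over $\mathcal K_\alpha$. The first and third rows hold with or without the restriction on $\Lambda$.*

**Theorem 5.1.** *Fix $\alpha>1/2$ and put $\beta=\max(\alpha-1,0)$. The following hold as $r\to\infty$.*

*(i) We have*

$$\sup_{\kappa\in\mathcal K_\alpha}e_r^{G,+}(\kappa)=r^{-\beta+o(1)}.$$

*This rate is attained by a sequence of laws with finite groups, finite spaces, $\Lambda\le r^{o(1)}$ and $d_{\rm iso}\le r^{1+o(1)}$.*

*(ii) If $\alpha>1$, a single law in $\mathcal K_\alpha$ satisfies*

$$\max\big(e_r^G,\,e_r^+\big)\le r^{1/2-\alpha+o(1)}\qquad\text{and}\qquad e_r^{G,+}=r^{1-\alpha+o(1)}.$$

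*(iii) If $\alpha<1$, a single law in $\mathcal K_\alpha$ satisfies $e_r^+\ge r^{-o(1)}$. So does a sequence of laws on finite spaces with $\Lambda\le r^{o(1)}$.*

*Proof outline.* The upper bounds come from (2) and Prop. 4.1. For the lower bounds, we build a nonnegative function as the sum of a function $P$ of very low rank and a correction of small norm. We also build a probability measure $\mu$ on the set $\{P\le-1/2\}$. Every nonnegative model must differ from $P$ on the support of $\mu$. The projection of $\mu$ onto any admissible space of rank $r$ has norm $r^{o(1)}$, so this difference cannot be small in $L^2$ (Lemma C.2). For (i) and (ii), the large Fourier coefficients of $\mu$ that would locate its support lie in irreps too large for the model. For (iii), there are no such coefficients. The full proof is in App. C. ∎

We note three consequences.

**Breaking Symmetry Saves Superpolynomial Rank** Take the laws in (i) with $\alpha=1$, and set the target error to $\delta=e_r^{G,+}/2=r^{-o(1)}$. By (2), an equivariant model reaches this error at rank $r^{o(1)}$. By Prop. 4.1(b), so does a valid model. A model with both properties needs rank greater than $r$.

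**The Role of $d_{\rm iso}$** In the guarantees of Ordoñez-Apraez et al. (2025), the sum of the irrep dimensions multiplies the effective sample size. Here it bounds the price of validity. For $\alpha>1$ and finite spaces, Prop. 4.1(a,b) gives

$$e_r^{G,+}\le C_\alpha\sqrt{d_{\rm iso}\Lambda}\;r^{1/2-\alpha}.$$

By (i), the exponent $1/2$ on $d_{\rm iso}$ cannot be lowered.

**Operator Norm** Those guarantees contain the representation error $\|q-\kappa\|_{\rm op}$. Comparison with the truncated singular value decomposition gives

$$\|q-\kappa\|\le\sqrt{2r}\,\big(\|q-\kappa\|_{\rm op}+\sigma_{r+1}\big)+e_r .$$

For the law in (ii), every valid equivariant model of rank $r$ therefore has representation error at least $r^{1/2-\alpha-o(1)}$. The signed equivariant model $\kappa_0$ achieves $r^{-\alpha}$.

## 6 An Example on the Sphere

A smaller gap already appears for rotations. Let $\mathcal X=\mathcal Y=S^{n-1}$ with $n\ge6$ even, let $G=O(n)$, and set

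$$s=\langle x,y\rangle,\qquad \kappa=\frac{(1+s)^2}{1+1/n},\qquad r=\frac{n^2}4+\frac{3n}2+1 .$$

**Equivariant Models** Each space of spherical harmonics of degree at least two has dimension at least $n(n+1)/2-1>r$. The equivariant models of rank at most $r$ are thus the kernels $1+cs$. The best coefficient is $c=2n/(n+1)$, with error at most $\|s^2-1/n\|\le\sqrt2/n$. Validity forces $|c|\le1$, and so

$$e_r^{G,+}\ge\frac{n-1}{n+1}\,n^{-1/2}.$$

**Breaking the Symmetry** Split the coordinates into halves, so that $s=s_1+s_2$. The kernel $\frac12(1+2s_1)^2+\frac12(1+2s_2)^2$ is nonnegative, has operator rank at most $r$, and lies within $O(1/n)$ of $\kappa$. Lemma B.1 gives $e_r^+=O(1/n)$. Imposing both requirements therefore loses a factor of order at least $\sqrt n\asymp r^{1/4}$.

## 7 Conclusions

Singular-value decay guarantees much less for models that are conditional distributions than for signed models. Below trace class it guarantees no polynomial rate. Above trace class, validity and equivariance together cost exactly one half in the worst-case exponent.

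**Limitations and Future Work** The results concern approximation, so the lower bounds apply to any training procedure, but we give no new sample bounds. The separation between $e_r^+$ and $e_r^{G,+}$ needs large groups, because averaging gives $e^{G,+}_{|G|r}\le e_r^+$. We do not determine the $r^{o(1)}$ factors. We also leave open the exponent of $e_r^+$ on unrestricted spaces for $\alpha\ge1$. For $\alpha>1$ it lies between $\alpha-1+1/(4\alpha)$ and $\alpha-1/2$.

## References

Alon, N., Goldreich, O., Håstad, J., and Peralta, R. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 3, 1992.

Alon, N., Lee, T., Shraibman, A., and Vempala, S. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.

Altschuler, J., Weed, J., and Rigollet, P. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.

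Bazzi, L. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 38, 2009.

Budzinskiy, S. Quasioptimal alternating projections and their use in low-rank approximation of matrices and tensors. arXiv:2308.16097, 2023a.

Budzinskiy, S. On the distance to low-rank matrices in the maximum norm. arXiv:2312.12905, 2023b.

Chlon, M. and Chlon, L. Symmetry breaking is the price of finite capacity. arXiv:2610.36138, 2026.

Gowers, W. T. A new proof of Szemerédi's theorem. *Geom. Funct. Anal.*, 11, 2001.

Hoyos, P., et al. Exact symmetry as algebra: Group-structured tensors that enforce physical selection rules. arXiv:2605.20440, 2026.

Ishai, Y. and Kushilevitz, E. Randomizing polynomials: A new representation with applications to round-efficient secure computation. *FOCS*, 2000.

Kaibel, V., Pashkovich, K., and Theis, D. O. Symmetry matters for sizes of extended formulations. *SIAM J. Discrete Math.*, 26, 2012.

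Kostic, V. R., Pacreau, G., Turri, G., Novelli, P., Lounici, K., and Pontil, M. Neural conditional probability for uncertainty quantification. *NeurIPS*, 2024.

Ordoñez-Apraez, D., Kostić, V. R., Fröhlich, A., Brandt, V., Lounici, K., and Pontil, M. Representation learning for equivariant inference with guarantees. arXiv:2505.19809, 2025.

Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

Song, G.-J. and Ng, M. K. Nonnegative low rank matrix approximation for nonnegative matrices. arXiv:1912.06836, 2019.

Udell, M. and Townsend, A. Why are big data matrices approximately low rank? *SIAM J. Math. Data Sci.*, 1, 2019.

Yannakakis, M. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43, 1991.

# Appendix

## A Related Work

**Equivariant Low-Rank Approximation** Without a sign constraint, the best equivariant approximation truncates each isotypic block (Ordoñez-Apraez et al., 2025; Hoyos et al., 2026). On symmetry breaking under capacity limits, see also Chlon & Chlon (2026). By (2), a rank budget alone cannot produce the change of exponent found here.

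**Nonnegative Low-Rank Approximation** Song & Ng (2019) and Budzinskiy (2023a) study low-rank approximants with nonnegative entries and signed factors. They prove local convergence of alternating projections. Our question is how far the constrained optimum itself can be from the singular-value bound. To our knowledge, neither the threshold at $\alpha=1$ nor the exponent $\alpha-1$ was known. Lower bounds for nonnegative matrix factorization do not apply, because they constrain the factors.

**Symmetry and Positivity** The closest precedent is the theorem of Kaibel et al. (2012), which addresses a question of Yannakakis (1991). They show that symmetric extended formulations of a polytope can be superpolynomially larger than unrestricted ones. That result concerns exact representations with nonnegative factors. Ours concerns approximation with ordinary rank, and gives matching exponents.

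**Borrowed Techniques** The upper bounds adapt known tools. Lemma B.1 is an $L^2$ version of the rounding step of Altschuler et al. (2017). Entrywise approximation by random projection appears in Alon et al. (2013) and Udell & Townsend (2019), and our sketch is an equivariant form of that in Budzinskiy (2023b). In the lower bounds, testing one-sided approximations against a pseudorandom measure follows the duality used by Bazzi (2009). The additive masks resemble the randomizing polynomials of Ishai & Kushilevitz (2000). Lemma C.3 uses the uniformity norm of Gowers (2001), and Lemma C.4 is a variant of the powering construction of Alon et al. (1992).

## B Upper Bounds

**Lemma B.1 (Restoring the marginals).** *Assume (1). Let $q_0\ge0$ have operator rank at most $s$, and suppose $\|q_0-\kappa\|\le\delta$. Then there is a valid model $q$ of rank at most $s$ with $\|q-\kappa\|\le18B^2\delta$. It is equivariant if $q_0$ is invariant.*

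*Proof.* We have $B\ge1$, and we may assume $\delta>0$. Put $\delta_1=(1+2B)\delta$. If $\delta_1\ge1$, take $q=1$, whose error is at most $B\le B\delta_1$.

Otherwise, let $\rho(x)$ and $\rho'(y)$ be the row and column integrals of $q_0$. Set $f=1/\max(1,\rho)$ and $g=1/\max(1,\rho')$. Then $\|1-f\|\le\|\rho-1\|\le\delta$, and likewise for $g$. Let $q_1=(f\otimes g)q_0$. Since $0\le1-f(x)g(y)\le(1-f(x))+(1-g(y))$, condition (1) gives

$$\|q_1-\kappa\|\le\delta+2B\delta=\delta_1 .$$

The row and column integrals of $q_1$ lie in $[0,1]$ and are within $\delta_1$ of $1$ in $L^2$.

Let $h$ and $h'$ be one minus the row and column integrals of $(1-\delta_1)q_1$. Both are at least $\delta_1$ pointwise and have norm at most $2\delta_1$. They have a common mean $t\ge\delta_1$. The kernel

$$q=(1-\delta_1)q_1+t^{-1}h\otimes h'$$

is nonnegative, has unit marginals, and has operator rank at most $s+1$. Its error is at most $\delta_1+B\delta_1+4\delta_1\le18B^2\delta$. Each step preserves invariance. ∎

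*Proof of Prop. 4.1(a).* Assume $\tau_r<\infty$. Let $I=\{i\ge 1:0<\sigma_i\le\sigma_{r+1}\}$ and $W=\kappa-\kappa_0$. Define $a,b\ge0$ by

$$a^2=\sum_{i\in I}\sigma_iu_i^2,\qquad b^2=\sum_{i\in I}\sigma_iv_i^2 .$$

These functions are invariant, because $G$ acts orthogonally on each singular space. Moreover, $\|a\|^2=\|b\|^2\le\tau_r$, and $|W|\le a\otimes b$ by Cauchy–Schwarz. Hence $q_0=\kappa_0+a\otimes b$ satisfies $0\le q_0-\kappa\le2a\otimes b$. It has operator rank at most $r+2$, so Lemma B.1 applies. ∎

*Proof of Prop. 4.1(b).* Decompose the left singular spaces of $W$ orthogonally into irreducible subspaces, indexed by $j$. Choose orthonormal bases so that equivalent irreps act by the same matrices. The corresponding right singular functions then transform by those matrices too.

Collect the basis functions of subspace $j$, multiplied by the square root of their singular value, into vectors $U_j(x)$ and $V_j(y)$. Then

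$$W(x,y)=\sum_j\langle U_j(x),V_j(y)\rangle,\qquad \sum_j|U_j|^2=a^2,\qquad \sum_j|V_j|^2=b^2 .$$

For independent standard Gaussians $\gamma_j$, set

$$W_\gamma(x,y)=\sum_{\text{types }k}\Big\langle\sum_{j\text{ of type }k}\gamma_jU_j(x),\ \sum_{j\text{ of type }k}\gamma_jV_j(y)\Big\rangle .$$

This kernel is invariant and has rank at most $d_{\rm iso}$. For fixed $(x,y)$, it is a quadratic form in $\gamma$ whose matrix has trace $W(x,y)$ and Frobenius norm at most $a(x)b(y)$.

The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that, for a standard Gaussian vector $\gamma$ and an absolute constant $c>0$,

$$\Pr\big(|\gamma^\top A\gamma-\operatorname{tr}A|>t\big)\le2\exp\!\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|_{\rm op}\}\big).$$

Let $\widehat W$ be the average of $m$ independent copies of $W_\gamma$. Its matrix has Frobenius norm at most $a(x)b(y)/\sqrt m$ and operator norm at most $a(x)b(y)/m$. Thus, for $\xi\le1$,

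$$\Pr\big(|\widehat W-W|(x,y)>\xi\, a(x)b(y)\big)\le2e^{-cm\xi^2}.$$

Take $\xi=\sqrt{2\Lambda/(cm)}$. If $\xi>1$, use (a). Otherwise, a union bound gives a realization with $|\widehat W-W|\le\xi\,a\otimes b$ everywhere. Then $q_0=\kappa_0+\widehat W+\xi\,a\otimes b$ satisfies $0\le q_0-\kappa\le2\xi\,a\otimes b$, and Lemma B.1 applies. For the bound on $e^+$, take the trivial group and $m=r$. ∎

**Lemma B.2 (Coarsening).** *Let $\kappa\in\mathcal K_\alpha$ with $\alpha>1$. Suppose that $\kappa$ is within $\delta$ of a kernel constant on the $J$ cells of a finite product partition. Then*

$$e^+_{2r+2}\le\delta+C_\alpha r^{1/2-\alpha}\sqrt{\log(2J)} .$$

*Proof.* The cellwise average $\kappa'$ is the orthogonal projection of $\kappa$ onto such kernels, so $\|\kappa-\kappa'\|\le\delta$. It defines a law on finite spaces. It satisfies (1) by Jensen's inequality. Its singular values are at most those of $\kappa$, since it is a compression of $\kappa$. Apply Prop. 4.1(b) to $\kappa'$ with the trivial group. ∎

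*Proof of Prop. 4.1(c).* Fix $n\ge2$ and put $\delta=n^{1/2-\alpha}$. By (1), the vector $(\sigma_iu_i(x))_{i\le n}$ lies in a ball of radius $B$. Round it to a $\delta$-net of at most $(3B/\delta)^n$ points. This partitions $\mathcal X$, and averaging $\kappa$ in $x$ over the cells changes it by at most $\delta+e_n=O(\delta)$.

Do the same for $\mathcal Y$. Averaging in both variables changes $\kappa$ by $O(\delta)$, so Lemma B.2 gives

$$e^+_{2r+2}\le C_\alpha\big(n^{1/2-\alpha}+r^{1/2-\alpha}\sqrt{n\log n}\big).$$

Choose $n\asymp r^{1-1/(2\alpha)}$ and use monotonicity in the rank. ∎

## C Lower Bounds

### C.1 Kernels on Binary Vector Spaces

Let $\Gamma$ be a finite vector space over $\mathbb F_2$ with the uniform measure. Let a finite group $H$ act linearly on $\Gamma$, and let $G=\Gamma\rtimes H$ act by affine maps.

The $G$-invariant kernels are exactly the kernels $f(x+y)$ with $f$ invariant under $H$. We identify such a kernel with $f$. Its singular values are the numbers $|\hat f(\chi)|$, where $\hat f(\chi)=\mathbb E[f\chi]$ and $\chi$ ranges over the characters of $\Gamma$. Its Fourier support is $H$-stable, and the size of this support is its rank. For a probability measure $\mu$, write $\hat\mu(\chi)=\mathbb E_\mu\chi$.

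Let $f_1^*\ge f_2^*\ge\cdots$ list the numbers $|\hat f(\chi)|$, and set $[f]_\alpha=\max_i i^\alpha f_i^*$. If $f$ has at most $n$ nonzero coefficients, then

$$[f]_\alpha\le n^{\alpha-1/2}\|f\|,\qquad [f+g]_\alpha\le2^\alpha\big([f]_\alpha+[g]_\alpha\big). \tag{3}$$

These follow from $f_i^*\le\|f\|/\sqrt i$ and $(f+g)^*_i\le f^*_{\lceil i/2\rceil}+g^*_{\lceil i/2\rceil}$.

### C.2 Hiding the Negative Set

Fix $0<\eta\le1/4$. Throughout, $R$ is an integer that is sufficiently large in terms of $\eta$ and $\alpha$. Let $m$ be the least multiple of $4$ with $m\ge R^\eta$.

**Definition C.1.** A *seed* consists of:

- a finite $\mathbb F_2$-space $\Gamma_0$ and a finite set $L$;
- a finite group $H$ that acts linearly on $\Gamma_0$ and permutes $L$;
- functions $p_{l,i}:\Gamma_0\to\mathbb F_2$, for $l\in L$ and $i\in[m]$;
- a probability measure $\mu_0$ on $Z=\{v:\sum_ip_{l,i}(v)=0\text{ for all }l\}$;
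- an $H$-invariant real function $N\ge\mathbf 1_Z$, whose uniform mean we denote by $\bar N$.

They must satisfy three conditions.

**(S1)** We have $|L|+1\le R^{\eta^2/2}$ and $\dim\Gamma_0\le R^\eta$. Each $p_{l,i}$ depends on at most two linear forms, and $p_{hl,i}(hv)=p_{l,i}(v)$ for $h\in H$.

**(S2)** Every nontrivial character $\chi$ whose $H$-orbit has size at most $R^{1+\eta}$ satisfies $|\hat\mu_0(\chi)|\le R^{-1/2}$.

**(S3)** We have $\bar N\le1/2$ and $\|N-\bar N\|\le R^{-1/4}$.

Given a seed, let $E\subset\mathbb F_2^m$ be the subspace of vectors of even weight. Set $\Gamma=\Gamma_0\times E^L$, with $H$ permuting the copies of $E$. Define

$$\theta_l(v,w)=\sum_{i=1}^m(-1)^{p_{l,i}(v)+w_{l,i}},\qquad P=\sum_{l\in L}\theta_l^2-1+\bar N,\qquad F=P+(N-\bar N).$$

**Lemma C.2.** *The function $F$ is nonnegative and $H$-invariant, and $\dim\Gamma\le R^{2\eta}$. The function $P$ has at most $R^{3\eta}$ nonzero Fourier coefficients, and $|P|\le R^{3\eta}$. Every nonnegative $G$-invariant kernel $q$ of operator rank at most $R/2$ satisfies*

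$$\|q-F\|\ge R^{-\eta}.$$

*If $H$ is trivial, this holds for every nonnegative kernel of that rank, invariant or not.*

*Proof.* **Step 1: basic properties.** Invariance and the dimension bound follow from (S1). Each $\theta_l$ has at most $4m$ nonzero Fourier coefficients and is bounded by $m$. Both bounds on $P$ therefore follow from $16m^2|L|+1\le R^{3\eta}$.

Write $p_l(v)=(p_{l,i}(v))_i$. If $v\in Z$, then $N(v)\ge1$, so $F\ge0$. If $v\notin Z$, some vector $p_l(v)+w_l$ has odd weight. Since $m/2$ is even, $\theta_l$ is then a nonzero integer, and again $F\ge0$.

**Step 2: a measure on the negative set.** Let $\nu$ be uniform on the vectors of weight $m/2$. Draw $v\sim\mu_0$ and independent $t_l\sim\nu$, and put $w_l=p_l(v)+t_l$. Both summands have even weight, so $w_l\in E$. Let $\mu$ be the law of $(v,w)$. Every $\theta_l$ vanishes on its support, so

$$P\le-1/2\quad\text{on }\operatorname{supp}\mu. \tag{4}$$

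A character of $\Gamma$ is a pair $(\chi,S)$. Here $\chi$ is a character of $\Gamma_0$, and $S=(S_l)_{l\in L}$ consists of subsets of $[m]$, each defined up to complementation. Choose representatives with $|S_l|\le m/2$, and put $|S|=\sum_l|S_l|$. Then

$$\hat\mu(\chi,S)=\nu_S\,\mathbb E_{\mu_0}[\chi\,\omega_S],\qquad \nu_S=\prod_l\hat\nu(S_l),\qquad \omega_S=(-1)^{\sum_l\sum_{i\in S_l}p_{l,i}}. \tag{5}$$

If $A\subset[m]$ has size $s$, then by symmetry $\binom ms\hat\nu(A)$ is the coefficient of $z^s$ in $(1-z^2)^{m/2}$. This coefficient vanishes for odd $s$. For even $s$, its square is $\binom{m/2}{s/2}^2\le\binom ms$. Hence

$$\nu_S^2\le\prod_l\binom m{|S_l|}^{-1}. \tag{6}$$

**Step 3: small stable sets carry little of $\hat\mu$.** We claim that every $H$-stable set $T$ of at most $R$ characters satisfies

$$\Big(\sum_{(\chi,S)\in T}\hat\mu(\chi,S)^2\Big)^{1/2}\le2R^{\eta/2}. \tag{7}$$

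Put $D=2/\eta$. We use $\binom ms\ge m^{s/2}$ for $s\le\sqrt m$, and $\binom ms\ge2^s\ge R$ for $\sqrt m<s\le m/2$. If $|S|>D$, these bounds and (6) give $|\hat\mu(\chi,S)|\le|\nu_S|\le R^{-1/2}$.

Now let $|S|\le D$. The representative $S$ is then unique, and $|\nu_S|\le m^{-|S|/4}\le2^{-|S|}$. The sign function $\omega_S$ depends on at most $2|S|$ linear forms. It therefore has at most $4^{|S|}$ nonzero Fourier coefficients, with $\ell^2$ norm one and $\ell^1$ norm at most $2^{|S|}$.

Consider all products $\chi\chi'$ with $(\chi,S)\in T$, $|S|\le D$ and $\hat\omega_S(\chi')\ne0$. They form an $H$-stable set, because $\omega_{hS}(hv)=\omega_S(v)$. This set has at most $4^DR\le R^{1+\eta}$ elements, so (S2) applies to each nontrivial one. Expanding $\omega_S$ in (5) gives, for $(\chi,S)\in T$,

$$|\hat\mu(\chi,S)|\le|\nu_S|\Big(|\hat\omega_S(\chi)|+2^{|S|}R^{-1/2}\Big)\le|\nu_S\hat\omega_S(\chi)|+R^{-1/2}.$$

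By (6), each size profile $(|S_l|)_l$ contributes at most one to $\sum_S\nu_S^2$. Consequently,

$$\sum_{|S|\le D}\sum_\chi\nu_S^2\,\hat\omega_S(\chi)^2=\sum_{|S|\le D}\nu_S^2\le(|L|+1)^D\le R^\eta .$$

By Minkowski's inequality, the left side of (7) is at most $R^{\eta/2}+1$. This proves the claim.

**Step 4: conclusion.** Let $q\ge0$ be invariant and of rank at most $R/2$. The Fourier support of $q-P$ is $H$-stable and has size at most $R$. By (4), Cauchy–Schwarz and (7),

$$\tfrac12\le\mathbb E_\mu[q-P]\le2R^{\eta/2}\|q-P\|.$$

If $H$ is trivial, (7) holds for every set of at most $R$ characters. The kernel $K(x,y)=|\Gamma|\,\mu(x+y)$ has singular values $|\hat\mu|$. For any kernel $q\ge0$ of rank at most $R/2$, the difference $q-P$ has rank at most $R$. Von Neumann's trace inequality therefore gives

$$\tfrac12\le\langle K,q-P\rangle\le2R^{\eta/2}\|q-P\|.$$

In both cases, (S3) yields $\|q-F\|\ge\frac14R^{-\eta/2}-R^{-1/4}\ge R^{-\eta}$. ∎

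### C.3 Two Seeds

**Lemma C.3 (A seed with large orbits).** *There is a seed for which $N-\bar N$ has $n\le R^{1+2\eta}$ nonzero Fourier coefficients and $\|N-\bar N\|\le n^{-1/2}$.*

*Proof.* **Construction.** Let $j=\lceil3/\eta^2\rceil$, and let $k$ be the least integer with $2^{j(k-j)}>R^{1+\eta}$. Put $L=V=\mathbb F_2^k$ and $H=GL(V)$. Let $\mathcal P_j$ be the space of polynomial functions $V\to\mathbb F_2$ of degree at most $j$. With $m_1=\lceil\log_2R\rceil$, set

$$\Gamma_0=\mathcal P_j\times(\mathbb F_2\times\mathcal P_{j-1})^{m_1}.$$

Write its elements as $(f,(z_i,g_i)_i)$. The group acts on polynomials by $(hf)(l)=f(h^{-1}l)$ and fixes each $z_i$.

For $l\in V$, let the functions $p_{l,i}$ be the terms of

$$f(l)+\sum_{i\le m_1}z_i\,g_i(l),$$

padded with zeros. Then $Z=\{f=\sum_iz_ig_i\}$. Let $\mu_0$ draw all $z_i,g_i$ independently and uniformly, and set $f$ accordingly. Since $2^k\le2^{j+1}R^{(1+\eta)/j}\le2^{j+1}R^{5\eta^2/12}$, condition (S1) holds.

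For $f\in\mathcal P_j$, define

$$D_f(a_1,\dots,a_j)=\sum_{\epsilon\in\{0,1\}^j}f\Big(\sum_i\epsilon_ia_i\Big).$$

The map $f\mapsto D_f$ annihilates $\mathcal P_{j-1}$. It sends a squarefree monomial of degree $j$ to the corresponding $j\times j$ minor of $(a_1,\dots,a_j)$. It thus identifies $\mathcal P_j/\mathcal P_{j-1}$ equivariantly with the alternating $j$-linear forms. Dually, the functionals on $\mathcal P_j$ that vanish on $\mathcal P_{j-1}$ form the module $\bigwedge^jV$.

**Orbits.** Every nonzero $c\in\bigwedge^jV$ has an orbit of size at least $2^{j(k-j)}$. To see this, permute the basis so that the coefficient of $e_1\wedge\cdots\wedge e_j$ in $c$ is one. For a linear map

$$A:\langle e_1,\dots,e_j\rangle\to\langle e_{j+1},\dots,e_k\rangle,$$

let $h_A$ send $e_i$ to $e_i+Ae_i$ for $i\le j$ and fix the other basis vectors. The component of $h_Ac-c$ with exactly one factor from $e_{j+1},\dots,e_k$ is

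$$\sum_{i\le j}e_1\wedge\cdots\wedge Ae_i\wedge\cdots\wedge e_j .$$

This determines $A$, so the $2^{j(k-j)}$ vectors $h_Ac$ are distinct.

**Condition (S2).** Consider a nontrivial character $(-1)^{c(f)+\sum_i(b_iz_i+c_i(g_i))}$. There are three cases.

- If $c=0$, its mean under $\mu_0$ is zero.
- If $c\ne0$ vanishes on $\mathcal P_{j-1}$, its orbit is larger than $R^{1+\eta}$.
- Otherwise, the restriction $c'$ of $c$ to $\mathcal P_{j-1}$ is nonzero. The mean is $\prod_i\frac12\big(\mathbf 1_{c_i=0}+(-1)^{b_i}\mathbf 1_{c_i=c'}\big)$, which has modulus at most $2^{-m_1}\le1/R$.

**The function $N$.** With $a_1,\dots,a_j$ uniform in $V$, set

$$N=\mathbb E_{a_1,\dots,a_j}(-1)^{D_f(a_1,\dots,a_j)}.$$

This function is $H$-invariant. The average over $a_j$ alone is zero or one, so $N\ge0$. On $Z$ we have $f\in\mathcal P_{j-1}$, so $N=1$.

The Fourier coefficients of $N$ are the probabilities of the values of $a_1\wedge\cdots\wedge a_j$. This wedge vanishes with probability $\bar N\le2^{j-k}\le1/2$. Otherwise it is uniform over $n$ values, one for each $j$-dimensional subspace of $V$. The standard bounds $2^{j(k-j)}\le n\le4\cdot2^{j(k-j)}$ give $R\le n\le R^{1+2\eta}$. By Parseval's identity, $\|N-\bar N\|\le n^{-1/2}$, which also proves (S3). ∎

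**Lemma C.4 (A seed without symmetry).** *If $1/2<\alpha<1$, there is a seed with $H$ trivial and $[N-\bar N]_\alpha\le1$.*

*Proof.* Fix an integer $j\ge(2\alpha-1)/(1-\alpha)$. Let $Q$ be the least power of two with $Q\ge j\sqrt R$. In $\Gamma_0=\mathbb F_Q^{j+2}$, set

$$Z=\{(\xi,z_0,\dots,z_j):z_{i+1}=\xi z_i\text{ for }0\le i<j\}.$$

In a basis over $\mathbb F_2$, this is a system of $j\log_2Q$ equations. Each has at most $(\log_2Q)^2+1$ terms, and each term involves at most two coordinates. Thus (S1) holds.

Let $\mu_0$ be uniform on $Z$, and let $N=\mathbf 1_Z$. On $Z$, a character has the form

$$(-1)^{\operatorname{Tr}\left(b\xi+z_0\sum_{i=0}^jc_i\xi^i\right)}.$$

If some $c_i\ne0$, the average over $z_0$ vanishes except at the at most $j$ roots of $\sum_ic_i\xi^i$. The mean then has modulus at most $j/Q\le R^{-1/2}$. If all $c_i=0$ and $b\ne0$, the mean is zero. This proves (S2).

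Finally, $\bar N=Q^{-j}$ and $\|N-\bar N\|\le Q^{-j/2}$, which gives (S3). By (3),

$$[N-\bar N]_\alpha\le Q^{(j+2)(\alpha-1/2)-j/2}=Q^{2\alpha-1-j(1-\alpha)}\le1 .\qquad∎$$

**Proposition C.5 (Hard blocks).** *Fix $\alpha>1/2$ and $\varepsilon>0$. For all large $r$, there are $\Gamma$, $H$ and an $H$-invariant function $F\ge0$ with*

$$[F]_\alpha\le1,\qquad\|F\|\le r^{-\beta},\qquad\log|\Gamma|\le r^\varepsilon,$$

*such that every nonnegative $G$-invariant kernel of operator rank at most $r$ is at distance at least $r^{-\beta-\varepsilon}$ from $F$. The rank of $F$ can be taken to be at most $r^{1+\varepsilon}$. If $\alpha<1$, one can instead choose $F$ so that the distance bound holds without invariance.*

*Proof.* Take $R=2r$, and apply Lemma C.2 to the seed of Lemma C.3. For the last assertion, use Lemma C.4 instead. In either case, (3) gives

$$[P]_\alpha\le R^{3\eta(\alpha+1/2)},\qquad [N-\bar N]_\alpha\le R^{(1+2\eta)\beta}.$$

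Put $A=R^{\beta+6\alpha\eta}$. Since $\alpha>1/2$, for large $R$ we have $[F]_\alpha\le A$ and $\|F\|\le R^{3\eta}+1\le AR^{-\beta}$.

Replace $F$ by $F/A$. The distance bound becomes $R^{-\beta-(6\alpha+1)\eta}$. With the first seed, the rank is at most $R^{3\eta}+R^{1+2\eta}$. Choosing $\eta$ small in terms of $\alpha$ and $\varepsilon$ gives all the claims. ∎

### C.4 From Blocks to Distributions

Take finitely or countably many blocks $(\Gamma_t,G_t,F_t)$ from Prop. C.5, and weights $\pi_t>0$ that sum to one. Put

$$\lambda_t=(\pi_t/4)^\alpha,\qquad h_t=1-\lambda_t\mathbb EF_t\in[\tfrac12,1],\qquad\bar h=\sum_t\pi_th_t .$$

Let $\mathcal X=\mathcal Y=\{0,1\}\times\bigsqcup_t\Gamma_t$, where each set $\{b\}\times\Gamma_t$ carries uniform mass $\pi_t/2$. The compact group $G=\prod_tG_t$ acts blockwise and fixes $b$. For $x\in\Gamma_t$ and $y\in\Gamma_{t'}$, define

$$\kappa\big((b,x),(b',y)\big)=\begin{cases}2\lambda_t\pi_t^{-1}F_t(x+y),&b=b',\ t=t',\\ 0,&b=b',\ t\ne t',\\ 2h_th_{t'}/\bar h,&b\ne b'.\end{cases} \tag{8}$$

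**Lemma C.6.** *The kernel (8) belongs to $\mathcal K_\alpha$. For every valid model $q$ of rank at most $r$ and every $t$, there is a nonnegative kernel $q'$ on $\Gamma_t\times\Gamma_t$, of operator rank at most $r+1$, such that*

$$\|q-\kappa\|\ge\lambda_t\|q'-F_t\|.$$

*If $q$ is equivariant, then $q'$ is $G_t$-invariant.*

*Proof.* The kernel is nonnegative, symmetric and invariant. A row in block $t$ integrates to $\lambda_t\mathbb EF_t+h_t=1$. Its squared norm is at most $2\lambda_t^2/\pi_t+2/\bar h\le9/2$, so (1) holds.

The part with $b=b'$ has singular values $\lambda_t(F_t)^*_i$, each repeated twice. The number of these that are at least $\sigma$ is at most

$$2\sum_t(\lambda_t/\sigma)^{1/\alpha}=\tfrac12\sigma^{-1/\alpha}.$$

Its $i$-th singular value is therefore at most $(2i)^{-\alpha}$. The part with $b\ne b'$ has rank two. Since $\sigma_i$ is the $(i+1)$-th singular value of $\kappa$, Weyl's inequality gives $\sigma_i\le(2i-2)^{-\alpha}\le i^{-\alpha}$ for $i\ge2$. Also $\sigma_1\le1$.

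For the last claims, let $q'$ be the restriction of $\pi_tq/(2\lambda_t)$ to $(\{0\}\times\Gamma_t)^2$. This set has product measure $(\pi_t/2)^2$, which gives the inequality. ∎

*Proof of Theorem 5.1.* By a diagonal choice, Prop. C.5 holds with $\varepsilon=\varepsilon(r)\to0$.

**Finite laws.** Use a single block with rank parameter $r+1$ and weight one. Lemma C.6 gives $e_r^{G,+}\ge r^{-\beta-o(1)}$. Moreover, $\Lambda\le r^{o(1)}$ and $d_{\rm iso}\le\operatorname{rank}\kappa\le r^{1+o(1)}$. The matching upper bound is Prop. 4.1(a) when $\alpha>1$, and is given by $q=1$ when $\alpha\le1$. This proves (i). For $\alpha<1$, the second kind of block gives the finite laws in (iii).

**A single law.** For all sufficiently large $t$, use a block with rank parameter $2^t$, and take $\pi_t$ proportional to $t^{-2}$. Given $r$, choose $t=\lceil\log_2(r+1)\rceil$. Then $\lambda_t=r^{-o(1)}$, so Lemma C.6 gives $e_r^{G,+}\ge r^{-\beta-o(1)}$. With the second kind of block, it gives $e_r^+\ge r^{-o(1)}$. This completes (iii).

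**The remaining bound in (ii).** Let $\alpha>1$, and take the single law built from the first kind of block. In view of (2) and Prop. 4.1(a), it remains to bound $e_r^+$. Set

$$t_*=\Big\lceil\frac{\alpha-1/2}{\alpha-1}\log_2r\Big\rceil .$$

For $t>t_*$ we have $|1-h_t|\le\|F_t\|\le2^{-t(\alpha-1)}\le r^{1/2-\alpha}$. In (8), replace $F_t$ by $0$ and $h_t$ by $1$ for these $t$, leaving $\bar h$ unchanged. Since $\sum_t\lambda_t^2\le1/4$, this changes $\kappa$ by $O(r^{1/2-\alpha})$.

Partition $\mathcal X$ and $\mathcal Y$ into the points of the blocks $t\le t_*$ and the two sets $\{b\}\times\bigsqcup_{t>t_*}\Gamma_t$. The modified kernel is constant on the product cells. The logarithm of the number of cells is $2^{o(t_*)}=r^{o(1)}$. Lemma B.2 and monotonicity in the rank now give $e_r^+\le r^{1/2-\alpha+o(1)}$. ∎
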